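# Injecting All the Computations of a Time-Warping Automaton into a Recurrent Network with Minimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Frasconi, Gori and Soda compile a time-warping nondeterministic automaton into a sigmoidal recurrent network whose weights are specified by linear constraints. Their network has one latch per state and follows a single computation. We give a network of the same type which follows all the computations at once, and therefore recognizes exactly the language of the automaton. It works in real time and has polynomial size. For an automaton with $K$ transition rules on $m$ symbols, it needs only $o(K)$ memory neurons whenever $m=K^{o(1)}$, and this range of alphabets is best possible. The number of memory neurons is optimal, including the leading constant, for $m=o(\log K/\log\log K)$. For a fixed alphabet, a slower network attains the optimal order in the total number of neurons. We also find the leading constant in the exponent of the state complexity of the superword closure.

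## I Introduction

Prior knowledge about a sequential task often fixes the order of some events but not their duration. Frasconi, Gori and Soda [5] describe such knowledge by a *time-warping* automaton, in which every transition may be either taken or postponed. They translate the automaton into a recurrent neural network (RNN) and a region of weight space bounded by hyperplanes, so that learning inside the region preserves the rules.

Their main result [5, Theorem 5] says that, for each feasible weight vector, a symbol held for a suitable finite time drives the network from the code of one state to the code of its successor. With $n$ states, $m$ symbols and $K$ state-changing rules, the network has at least $n$ latches and $m+K+3n$ neurons. As they point out, it carries out only one computation, so it can miss strings which the automaton accepts.

Following every computation means remembering a set of states, which appears to require $n$ bits. We show that much less is enough. Throughout, $m\ge2$ and logarithms are binary. Define

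$$
k=\min\Big\{h\ge1:\ (m-1)\binom{h+m-1}{m}\ge K\Big\},\qquad M=\frac{m}{m-1}\,\frac Kk\,\log k. \tag{1}
$$

As $K$ grows, $k\to\infty$ exactly when $m=K^{o(1)}$. For $m=\Theta(\log K)$ we have $M=\Theta(K\log\log K/\log K)$. For fixed $m$,

$$
M\sim c_mK^{1-1/m}\log K,\qquad c_m=\big((m-1)^{m-1}\,m!\big)^{-1/m}. \tag{2}
$$

We prove that $(1+o(1))M$ memory neurons suffice to track the whole set of active states, at one symbol per time step. The bound is attained for $m=o(\log K/\log\log K)$, and it is within a factor $O(\log\log K)$ of the optimum for every alphabet. For fixed $m$, the entire network can be reduced to $O(n^{1-1/m}\log n)$ neurons if each symbol is held for a longer time.

Section II reviews earlier work, and sections III and IV describe the automata and the networks. Section V introduces a code for sets of states, and section VI shows how to keep it short as symbols arrive. The main theorems are in section VII, followed by an example in section VIII and conclusions in section IX. Proofs are collected in the Appendix.

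## II Related work

The number of threshold neurons needed for a deterministic automaton was studied by Alon, Dewdney and Ott [1]. Horne and Hush [9] and Indyk [10] reduced it to $O(\sqrt n)$ for binary inputs. Omlin and Giles [16] gave stable sigmoidal encodings, and Šíma and Wiedermann [19] obtained networks of linear size from regular expressions. None of these results gives sublinear size for the language of a time-warping automaton. The link between robust networks and finite memory, which underlies our lower bounds, is due to Casey [3] and Maass and Orponen [13].

The language of a time-warping automaton is the superword closure of a regular language. Okhotin [15] proved that this closure needs $2^{n-2}+1$ deterministic states in the worst case, which occurs only with at least $n-2$ symbols. Héam [7] gave a lower bound $2^{\Omega(\sqrt n)}$ for two symbols. Karandikar, Niewerth and Schnoebelen [12] survey and extend these results.

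Several of our tools are borrowed. The depth of a position, and the counters which compute it, come from the theory of Simon's congruence; we use the form given by Fleischer and Kufleitner [4]. Related counting bounds appear in [11], [14]. The factorization into arches is Hébrard's [8]. The nesting of minimizers of submodular functions goes back to Topkis [20]. The binomial hierarchy in our lower bound resembles that of Bentley and Saxe [2], and the witnesses of [7], [12] also store information as progress along a path.

## III Finite state automata

Let $(Q,\Sigma,\Phi,R,F)$ be a deterministic finite automaton (DFA), with initial state $R$, $|Q|=n$ and $\Sigma=\{\sigma_1,\dots,\sigma_m\}$.

**Definition 1 (Time-warping automaton [5]).** *The time-warping automaton $\mathcal A$ with deterministic reduction $(Q,\Sigma,\Phi,R,F)$ may, on reading $a$ in state $p$, either stay in $p$ or move to $\Phi(p,a)$. A* rule *is a triple $(p,a,q)$ with $q=\Phi(p,a)\ne p$.* ■

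We assume that all states are reachable, so the number $K$ of rules satisfies $n-1\le K\le mn$. A string is accepted if and only if one of its subsequences labels a path of rules from $R$ to $F$.

For $S\subseteq Q$ write $Sa=S\cup\Phi(S,a)$. The *tracking automaton* $\mathcal A^*$ is the DFA with initial state $(R,\{R\})$ and transitions

$$(q,S)\longmapsto(\Phi(q,a),\,Sa).$$

It accepts when $S\cap F\neq\emptyset$, so its language is $L(\mathcal A)$. Its first component is the state followed in [5, Theorem 5]. The second contains the current states of all computations.

Given $w=w_1\cdots w_T$, put $S_0=\{R\}$ and $S_t=S_{t-1}w_t$. The *arrival time* $\tau(q)$ of $q\in S_T$ is the least $t$ with $q\in S_t$. Symbols which leave the set unchanged can be deleted. We call $w$ *reduced* if it has no such symbol, and then $T<n$.

## IV Neural network model

### A Formalism

We use the first-order model of [5]. Each neuron applies $f(z)=\tanh(z/2)$ to an affine combination of the current inputs, the current outputs of other neurons, and outputs at the previous step. The connections without delay form an acyclic graph. A *memory neuron* is one with an outgoing delayed connection, and $\mathbf x(t)$ is the vector of outputs of these neurons.

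Fix any $\rho_1\in(0,1)$. An input $\mathbf u\in[-1,1]^m$ *codes* $\sigma_l$ if $u_l>\rho_1$ and $u_j<-\rho_1$ for all $j\ne l$.

**Definition 2 (Implementation).** *A network* implements *a DFA with transition function $\delta$, with period $\Delta$ and on a set $\Omega$ of weight vectors, if there are $\rho\in(0,1)$ and a partial map $\mathcal Q$ from memory vectors to states such that:*

1. *$\mathcal Q(\mathbf x)$ is defined only if all $|x_i|>\rho$, and among such vectors it depends only on the signs.*
2. *$\mathcal Q(\mathbf x(0))$ is the initial state.*
3. *For every weight vector in $\Omega$, if $\mathcal Q(\mathbf x(t))=p$ and the next $\Delta$ inputs code $a$, then $\mathcal Q(\mathbf x(t+\Delta))=\delta(p,a)$. At that time a designated output neuron is above $\rho$ if this state accepts, and below $-\rho$ otherwise.* ■

This is the guarantee of [5, Theorem 5], with an arbitrary state code and an added output.

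### B Neural logic operators

A *sequential circuit* consists of one-bit registers and an acyclic system of AND and OR gates, of any fan-in and with negations allowed on wires. The gates compute the output and the next contents of the registers. The following lemma repackages [5, Theorem 2].

**Lemma 1.** *A sequential circuit with $m$ inputs, $G$ gates and $N$ registers is simulated step by step by an RNN with $G+N+m+1$ neurons, at most $N$ of them memory neurons. The simulation is correct for all inputs which code symbols, and for all weights in a nonempty open region defined by finitely many linear inequalities.*

**Proof.** See Appendix. ■

## V State representation

We describe $S_T$ by a summary of the input. Some stretches are kept literally. For the others we record only where the spread of active states stopped.

**Definition 3 (Plan).** *A* plan *of a reduced string divides it into consecutive nonempty pieces of two kinds.*

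- *A* block *is a power of one symbol. It is recorded by that symbol and its length.*
- *A* gap *ending at position $t$ is recorded by a set $\Gamma\subseteq\Sigma$ containing its symbols, and by its* barrier *$\Phi(S_t,\Gamma)\setminus S_t$.*

*The* weight *of the plan is the sum of the barrier sizes plus the number of blocks of length at least two.* ■

**Lemma 2.**

*(a) The set at the end of a gap consists of the states reachable from the set at its beginning by rules with symbols in $\Gamma$, without entering the barrier. Hence a plan determines $S_T$.*

*(b) For every integer $r\ge0$, a plan with $\pi$ pieces and weight $X$, together with one flag per piece, has a self-delimiting code of at most*

$$(r+1)X+n/2^r+(m+3)\pi+O(\log n) \tag{3}$$

*bits. Encoding and decoding take polynomial time.*

**Proof.** See Appendix. ■

## VI Adapting the representation to the input

The network cannot recover a stretch of input once it has become a gap. We therefore need a cost function whose minimum is small and can be maintained without reopening gaps.

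### A Erasures

Let $w$ be reduced. A *run* is a maximal interval of equal symbols, and it is *long* if its length is at least two. Let $t^+$ be the next position after $t$ carrying the same symbol, or $T+1$ if there is none.

**Definition 4 (Erasure).** *An* erasure *is a set $D$ of positions which contains no last occurrence of a symbol and meets each run in a prefix of that run. The other positions are* kept. ■

The *plan of $D$* has the maximal intervals of $D$ as gaps, each recorded with its exact alphabet. Its blocks are the nonempty kept suffixes of runs, each flagged if its run is long.

The *anchor* of a rule $(p,a,q)$ with $p\in S_T$ is the last position $t\le\tau(p)$ with $w_t=a$, if there is one. If the anchor lies in $D$, then $\tau(p)<t^+\le T$, so $q$ is reached and

$$(\tau(p),\tau(q)]\subseteq(t,t^+]. \tag{4}$$

The rule is *cut* by $D$ if its anchor lies in $D$ and the interval $(\tau(p),\tau(q)]$ contains a kept position.

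Fix a rational $\mu>0$. The *cost* of $D$ is the number of cut rules plus a charge for each run whose last position is kept. The charge is $\mu+1$ for a long run and $\mu$ for any other.

**Lemma 3.** *If the plan of $D$ has $\lambda$ blocks and weight $X$, then it has at most $2\lambda$ pieces and $X+\mu\lambda\le\operatorname{cost}(D)$.*

**Theorem 1.** *For every integer $h\ge1$, every reduced string has an erasure of cost at most*

$$\frac1h\left(K+\binom{h+m}{m}\right)+2\mu\binom{h+m-1}{m-1}. \tag{5}$$

**Proofs.** See Appendix. ■

### B Updating the plan

**Algorithm 1.** *Given the plan of an erasure $D$ of $w$, and a new symbol $a$:*

1. *Decode $S_T$. If $S_Ta=S_T$, return the same plan.*
2. *Otherwise append $a$ as a kept position.*
3. *Among the erasures of $wa$ which contain $D$, find one of least cost and return its plan.*

**Theorem 2.** *Algorithm 1 runs in polynomial time, using only the plan, the symbol and the rules. Started from the empty plan, it always holds the plan of an erasure whose cost is least among all erasures of the reduced input.*

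**Proof.** See Appendix. ■

## VII Injection into the recurrent network

### A Network generation algorithm

**Algorithm 2.** *Given $\mathcal A$ with $k\ge2$:*

1. *Set $r=\lceil\log k\rceil$ and $\mu=5m/r$.*
2. *Allocate enough registers for the code of the plan of any minimum-cost erasure, as bounded by (3), Lemma 3 and (5). Add $\lceil\log n\rceil$ registers for the deterministic state.*
3. *Build a circuit which decodes the plan, executes Algorithm 1, encodes the result, updates the deterministic state and tests whether the new set meets $F$.*
4. *Apply Lemma 1 to obtain the network and its feasible region $\Omega$.*

### B Effectiveness and complexity

**Theorem 3 (Main theorem).** *For every time-warping automaton $\mathcal A$, the tracking automaton $\mathcal A^*$ is implemented by an RNN on a nonempty open region defined by linear constraints on the weights. Either of the following can be achieved.*

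*(a) The period is $1$, the number of neurons is polynomial in $K$ and $m$, and the number of memory neurons is at most $(1+o(1))M$. The error term tends to zero as $k\to\infty$, uniformly in $m$ and $\mathcal A$.*

*(b) For fixed $m$, the total number of neurons is $O(n^{1-1/m}\log n)$ and the period is $n^{O(\log n)}$.*

**Proof.** See Appendix. ■

### C Optimality

Let $H(\mathcal A)$ be the logarithm of the number of states of the minimal DFA for $L(\mathcal A)$. A network which implements any DFA for this language has at least $H(\mathcal A)$ memory neurons, because distinct reachable states have distinct sign vectors. This holds whatever its period and total size.

Sign quantization is not essential here. Suppose a network remains correct when its memory vector is displaced once by at most $\eta<1$ in each coordinate. Then inequivalent strings lead to different cells of a grid of side $\eta$, so at least $H(\mathcal A)/\log\lceil2/\eta\rceil$ memory neurons are needed (compare [3], [13]).

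**Theorem 4.** *Let $H(K,m)$ be the maximum of $H(\mathcal A)$ over time-warping automata with at most $K$ rules on $m$ symbols. Then:*

*(a) $H(K,m)\ge\lfloor K/(2k+3)\rfloor$.*

*(b) If $K\to\infty$ and $m=o(\log K/\log\log K)$, then $H(K,m)\ge(1-o(1))M$.*

*(c) $H(K,m)=\Omega(M/\log\log K)$, uniformly in $m$.*

**Proof.** See Appendix. ■

By Theorems 3(a) and 4(a), $o(K)$ memory neurons suffice for all automata if and only if $m=K^{o(1)}$. Taking $K=n-1$ in Theorem 4(b) shows that the size in Theorem 3(b) has the optimal order.

An automaton may have about $m$ times more rules than states. For a fixed alphabet, the additional rules do not change even the leading constant.

**Theorem 5.** *For fixed $m$, the maximum of $H(\mathcal A)$ over time-warping automata with at most $n$ states is*

$$(c_m+o(1))\,n^{1-1/m}\log n .$$

*Equivalently, the superword closure of an $n$-state DFA language has worst-case state complexity $n^{(c_m+o(1))n^{1-1/m}}$. For two symbols this is $n^{(1+o(1))\sqrt{n/2}}$.*

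**Proof.** See Appendix. ■

## VIII An example

Take $R=q_0$, $F=\{p_3\}$ and the rules

$$q_0\xrightarrow{a}q_1\xrightarrow{b}q_2\xrightarrow{a}q_3\xrightarrow{b}q_4\xrightarrow{a}q_5\xrightarrow{b}q_6,\qquad q_1\xrightarrow{a}p_1\xrightarrow{a}p_2\xrightarrow{a}p_3 .$$

On $w=ababab$, the state $q_i$ arrives at time $i$, while $p_1$ and $p_2$ arrive at times $3$ and $5$.

The erasure $\{1,2\}$ has barrier $\{q_3,p_1\}$ and cuts the rules entering $q_3,q_4,p_1$. The erasure $\{1,2,3,4\}$ has barrier $\{q_5,p_2\}$ and cuts the rules entering $q_5,q_6,p_2$. No rule is cut by both. The proof of Theorem 1 produces $h$ erasures with this property for an arbitrary string.

Either plan shows that $p_2$ is active, so the network accepts after one more $a$. The deterministic reduction remains in $q_6$ and rejects.

## IX Conclusions

A time-warping automaton can be injected with all its computations, under linear weight constraints, into a network whose memory is sublinear in the number of rules unless the alphabet is polynomially large. For alphabets of size $o(\log K/\log\log K)$, the memory used is asymptotically the least possible.

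Some limits remain. For larger alphabets the bounds differ by a factor $O(\log\log K)$. We do not obtain real time and sublinear total size in the same network. Finally, our guarantees concern inputs which code symbols, as in [5, Theorem 5]. We prove no analogue of the statement about arbitrary inputs in [5, Theorem 6].

## Appendix

### Proof of Lemma 1

Negations are sign changes and constants are produced by biases, so it suffices to treat AND gates. Choose $\rho\in(0,1)$ with $\rho>1-1/g$ for every fan-in $g$, and put $\theta=f^{-1}(\rho)$. For a gate with bias $v_0$ and weights $v_1,\dots,v_g$ on its literals, require

$$v_i>0,\qquad v_0+\rho\sum_{i=1}^g v_i>\theta,\qquad v_0+\sum_{i\ge1,\ i\ne j}v_i<-\theta\qquad(1\le i,j\le g).$$

If all literals exceed $\rho$, the output exceeds $\rho$. If one is below $-\rho$, the output is below $-\rho$. The constraints can be met with equal, large weights, since $\rho g>g-1$.

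Each external input passes through a buffer neuron with $v_0+\rho_1v_1>\theta$ and $v_0-\rho_1v_1<-\theta$. The output and each register are one-input gates, and registers are read through delayed connections. Initialize the registers with the correct signs and with magnitudes above $\rho$. By induction on time and along the acyclic graph, every neuron has the correct sign and magnitude above $\rho$. ■

### Proof of Lemma 2

(a) Let $U$ and $U'$ be the sets at the beginning and end of the gap. Every state of $U'$ is reached from $U$ by $\Gamma$-rules inside $U'$, hence avoiding the barrier. Conversely, a $\Gamma$-rule from $U'$ leads into $U'$ or into the barrier.

(b) Write $\pi$ and $X$, followed by $m+3$ bits for each piece. These give its symbols, its flag, and whether it is a gap, a single symbol or a longer block. Then form an auxiliary binary string, piece by piece.

A block of length $z\ge2$ contributes $0^z1$. For a gap, start from $Z=U$ and $Y=\emptyset$. While some $\Gamma$-successor of $Z$ lies outside $Z\cup Y$, take the least one. If it belongs to $U'$, write $0$ and add it to $Z$. Otherwise write $1$ and add it to $Y$. By (a), this ends with $Z=U'$ and with $Y$ equal to the barrier. A decoder can repeat the process.

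The auxiliary string has $X$ ones. It has at most $n$ zeros, since each zero can be assigned its own newly arrived state. Drop the final zeros, which the decoder supplies as needed. Encode each one, with the $z$ zeros immediately before it, by $\lfloor z/2^r\rfloor$ in unary, a stop bit and an $r$-bit remainder (Golomb's code [6]). This takes at most $(r+1)X+n/2^r$ bits. ■

### Proof of Lemma 3

Position $T$ is kept, so every gap is followed by a block.

Let $q$ belong to the barrier of a gap ending at $e$. Choose a rule $(p,a,q)$ with $p\in S_e$ and with $a$ occurring in the gap, and let $t$ be the last such occurrence. Then $t\le\tau(p)\le e$, since otherwise $q\in S_t$. Thus $t$ is the anchor. The kept position $e+1$ lies in $(\tau(p),\tau(q)]$, so the rule is cut.

The rule determines $q$, and its anchor determines the gap. Hence the barrier sizes sum to at most the number of cut rules. Finally, blocks correspond to runs whose last position is kept, and a block of length at least two comes from a long run. ■

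### Lemma for Theorem 1

Define the *depth* of positions by

$$d(T+1)=0,\qquad d(t)=1+\min_{t<s\le t^+}d(s).$$

**Lemma 4.** *Put $J_j=\binom{j+m-1}{m-1}$. At most $2J_j$ runs end at a position of depth at most $j$, and at most $J_j$ of these runs are long.*

**Proof.** Scan $w$ from right to left, with one counter $C_a$ per symbol, initially zero. The counter holds the least depth among the scanned positions up to and including the nearest $a$, or up to $T+1$ if there is none. At a position $t$ carrying $a$ we have $d(t)=C_a+1$, and the update is

$$C_a\leftarrow d(t),\qquad C_b\leftarrow\min(C_b,d(t))\quad(b\ne a).$$

Afterwards $C_a$ is a largest counter. The *signature* of $t$ is the nondecreasing list of the other $m-1$ counters. Its entries lie in $\{0,\dots,d(t)\}$.

Suppose the next scanned position carries $b$. There are three cases.

- If $b=a$, the signature is unchanged and the largest counter becomes unique.
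- If $b\ne a$ and $C_b=C_a$, the same holds.
- If $b\neq a$ and $C_b=v<C_a$, one entry $v$ of the signature becomes $v+1$, and all entries above $v$ become $v+1$. The signature increases lexicographically.

So the signature is constant on runs and never decreases. It survives the boundary between two runs only if the largest counter is not unique. This is impossible after a long run, and after a run entered without a change of signature.

Each signature therefore belongs to at most two runs, and if there are two, the one scanned first is not long. There are $J_j$ signatures with entries in $\{0,\dots,j\}$. ■

### Proof of Theorem 1

For $1\le j\le h$ let $D_j=\{t:d(t)>j\}$. Last occurrences have depth $1$, and depth decreases from left to right along a run. Thus $D_j$ is an erasure.

Suppose $D_j$ cuts a rule with anchor $t$. Then $d(t)>j$. By (4), the interval $(t,t^+]$ contains a position of depth at most $j$, so $d(t)=j+1$. Hence every rule is cut by at most one $D_j$. By Lemma 4,

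$$\sum_{j=1}^h\operatorname{cost}(D_j)\le K+\sum_{j=1}^hJ_j+2\mu hJ_h .$$

Since $\sum_{j=0}^hJ_j=\binom{h+m}{m}$, the cheapest $D_j$ satisfies (5). ■

### Proof of Theorem 2

*Optimality.* Erasures are closed under union and intersection. A rule with anchor $t$ and interval $I$ contributes

$$\mathbf 1[t\in D]-\mathbf 1[\{t\}\cup I\subseteq D]$$

to the cost. This is a submodular function of $D$, and the run charges are modular. So the cost is submodular.

Let $wa$ be reduced, and write $\operatorname{cost}'$ for its cost function. Every erasure of $w$ is an erasure of $wa$, and it cuts the same rules in both strings. Indeed, a rule with an erased anchor has both arrival times at most $T$. The run charges change by an amount independent of the erasure, because the last position is always kept. Thus $\operatorname{cost}'-\operatorname{cost}$ is constant on erasures of $w$.

Let $D$ be optimal for $w$ and $E$ optimal for $wa$. Then $D\cap E$ is an erasure of $w$, so $\operatorname{cost}'(D)\le\operatorname{cost}'(D\cap E)$. Hence

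$$\operatorname{cost}'(D\cup E)\le\operatorname{cost}'(E)+\operatorname{cost}'(D)-\operatorname{cost}'(D\cap E)\le\operatorname{cost}'(E).$$

Some optimal erasure of $wa$ therefore contains $D$, and the claim follows by induction.

*Running time.* Call each gap and each individual kept position a *cell*. By Lemma 2(a), the plan gives the set at the end of every cell, and so the cell in which each state arrives.

Consider a rule $(p,b,q)$. It cannot be cut if $p=R$ or if one of its states is unreached. If $q$ arrives in the cell of $p$ or earlier, no erasure containing $D$ cuts it. In the remaining case, $b$ does not occur after $\tau(p)$ in the cell of $p$. The anchor, if it exists, then lies in the last cell containing $b$ up to and including that cell. The kept positions of $(\tau(p),\tau(q)]$ are also known. The exact alphabets of the gaps identify the last occurrences of all symbols.

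Form a flow network on the kept positions, with a source standing for all gaps, and a sink. Add the following arcs:

- For each remaining rule with an anchor, an arc of capacity $1$ from the cell of the anchor to a new vertex, and infinite arcs from that vertex to the kept positions of its interval.
- For each block, an arc from the source to its last position, with the charge of its run as capacity.
- Infinite arcs from each position of a block to its predecessor in the block, and from each last occurrence to the sink.

The source sides of finite cuts describe exactly the erasures containing $D$. For each such erasure, the least capacity of a corresponding cut is its cost. One minimum-cut computation therefore performs step 3. The new alphabets are unions of known ones, and the new barriers are computed from known sets. ■

### Proof of Theorem 3

(a) By Theorem 2 and Lemma 2, the update in Algorithm 2 is correct and takes polynomial time. A polynomial-time computation has Boolean circuits of polynomial size [17]. Define $\mathcal Q$ by decoding those register contents which arise from some input string. Lemma 1 then gives an implementation with period $1$.

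It remains to count registers. By Lemma 3, $(m+3)\pi\le5m\lambda=r\mu\lambda$. So by (3) the number of registers is at most

$$(r+1)C+(K+1)/k+O(\log K),$$

where $C$ is the least value of (5). Minimality of $k$ gives

$$K>(m-1)\binom{k+m-2}{m}\ge\binom k2. \tag{6}$$

Hence $M=\Omega(\sqrt K)$, and the last two terms of the register count are $o(M)$. It suffices to show $C\le(1+o(1))\frac m{m-1}\frac Kk$, uniformly in $m$.

For fixed $m$, take $h=k$. Then $\binom{k+m}{m}\sim K/(m-1)$ and the last term of (5) is $O(K/(k\log k))$, as required.

For large $m$, fix $0<\varepsilon<1/2$, suppose $k\ge4/\varepsilon$, and take $h=\lfloor(1-\varepsilon)k\rfloor$. For $i\le k$ we have $\binom{i+m}{m}/\binom{i-1+m}{m}\ge1+m/k$. Also $k-2-h\ge\varepsilon k/2$, and $(1+m/k)^k$ increases with $k$. By (6),

$$\binom{h+m}{m}\le\frac K{m-1}\Big(1+\frac mk\Big)^{-\varepsilon k/2}\le\frac K{m-1}\Big(1+\frac{\varepsilon m}4\Big)^{-2}.$$

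Since $J_h\le\frac mh\binom{h+m}{m}$ and $\mu\le5m$, it follows that

$$C\le\frac Kh\Big(1+O\Big(\frac1{\varepsilon^2m}\Big)\Big).$$

This is at most $(1+O(\varepsilon))K/k$ for $m\ge\varepsilon^{-3}$. The finitely many smaller $m$ are covered by the previous case. As $\varepsilon$ is arbitrary, (a) follows.

(b) Define the *size* of a plan as its number of pieces plus the sum of its barrier sizes. Apply Lemma 3 and Theorem 1 with $\mu=1$ and $h=\lceil n^{1/m}\rceil$. Every reduced string has a plan of size $O(n^{1-1/m})$, which can be listed explicitly in $O(n^{1-1/m}\log n)$ bits.

By Lemma 2(a), membership in the set described by a plan is a reachability question in a graph with $O(n^2)$ vertices: there is one copy of $Q$ for each gap and for each position in a block. Savitch's algorithm [18] decides reachability among $V$ vertices in space $O(\log^2V)$ and time $V^{O(\log V)}$. This gives a membership test with $O(\log^2n)$ additional space, given access to $\Phi$.

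For every $\Gamma\subseteq\Sigma$, store a smallest plan $P_\Gamma$ among the plans of all prefixes $w'$ with $w=w'w''$ and $w''\in\Gamma^*$. Store $|w''|$ with it. Then $P_\emptyset$ is a smallest plan of $w$, and no $P_\Gamma$ is larger.

When a symbol $a$ enlarges the set, consider the following candidates: $P_{\{a\}}$ followed by one block, and, for each $\Gamma\ni a$, $P_\Gamma$ followed by one gap with alphabet $\Gamma$. The size of a final piece depends only on its kind, its alphabet and the new set. Hence the smallest candidate is a smallest plan of $wa$, and becomes $P_\emptyset$. Sizes are counted first, and only the winner is written out. The new $P_\Gamma$ is this plan if $a\notin\Gamma$, and otherwise the smaller of this plan and the old $P_\Gamma$.

Thus a Turing machine with access to $\Phi$ and $F$ performs a step of $\mathcal A^*$ in space $O(n^{1-1/m}\log n)$ and time $n^{O(\log n)}$. A sequential circuit simulates it with a constant number of gates and registers per tape cell. A counter of $O(\log^2n)$ bits starts a new update after a fixed period exceeding the running time.

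To supply $\Phi$ and $F$, split a state number into two halves and decode each with $O(\sqrt n)$ AND gates. For each symbol, each output bit and each value of the second half, take the OR of the appropriate values of the first half. Combine it by AND with that value of the second half, and take the OR of the results. This uses $O(\sqrt n\log n)$ gates, within the bound since $m\ge2$. Lemma 1 completes the proof. ■

### Lemma for Theorem 4

A *bus* is a list of states $o_1,\dots,o_B$. It *shows* $y$ when $o_i$ is active exactly for $i\le y$.

Let $g$ divide $B$, and let $e,c$ be symbols. A *delay line* with parameters $(e,c,g,L)$ consists of $B/g$ new chains of $c$-rules, numbered from zero, each with positions $1,\dots,L+g$. For $1\le i\le g$, an $e$-rule leads from $o_{vg+i}$ to position $i$ of chain $v$. Position $L+i$ of that chain is the state $o'_{vg+i}$ of a new bus. No other rule enters the chains.

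**Lemma 5.** *Suppose that after a string $x$ the old bus shows $y$ and no chain state is active. Let $z$ contain exactly $L$ symbols $c$ and end with $c^g$. Assume either that $e\ne c$ and $z$ begins with $c^g$, or that $e=c$ and $g=1$. Then the new bus shows $y$ after $xez$, and none of its states is active before the last $g$ symbols.*

**Proof.** A computation which enters position $i$ at the displayed $e$ can reach $L+i$ and no later position. Such entries activate exactly $o'_1,\dots,o'_y$ on the new bus.

A computation which enters during $z$ has at most $L-g$ symbols $c$ left, so it cannot pass position $L$. For the same reason, no computation passes $L$ before the final $c^g$. ■

### Proof of Theorem 4

Put $a=\sigma_1$. An *address of level $\ell$* is a tuple $\alpha=(j_m,\dots,j_{\ell+1})$ of nonnegative integers with sum $|\alpha|\le k$. The empty address has level $m$, and addresses of level $1$ are called *leaves*. There are $J=\binom{k+m-1}{m-1}$ leaves. By symmetry their average sum is $(m-1)k/m$, and (1) gives

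$$K\le\frac{m-1}{m}\,kJ. \tag{7}$$

**Part (a).** Give each leaf $\beta$ a bit $y_\beta$ and put $W_\beta=a^{y_\beta}$. For $\alpha$ of level $\ell\ge2$, with $\kappa=k-|\alpha|$, put

$$W_\alpha=W_{\alpha,\kappa}\,\sigma_\ell\,W_{\alpha,\kappa-1}\,\sigma_\ell\cdots\sigma_\ell\,W_{\alpha,0}.$$

Let $W$ be the string of the empty address. For $\beta=(j_m,\dots,j_2)$ set $i_\ell=k-j_m-\dots-j_\ell$ and

$$x_\beta=\sigma_m^{i_m}\cdots\sigma_2^{i_2}\;a\;\sigma_2^{j_2}\cdots\sigma_m^{j_m}\,\sigma_m .$$

Choose distinct keys $z_\beta\in\Sigma^k$, which is possible as $J\le m^k$. Let $J'=\lfloor K/(2k+3)\rfloor\le J$. Take as rules the prefix tree of the strings $x_\beta z_\beta$ for the $J'$ leftmost leaves, with their ends accepting.

The distinct nonempty prefixes preceding the symbol $a$ correspond to distinct separators of $W$ to the left of the $J'$-th leaf. So there are fewer than $J'$ of them. The rest of each string has length at most $2k+2$. There are therefore at most $K$ rules.

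Every $x_{\beta'}$ ends with $\sigma_m$ and contains $k+1$ copies of it, as does $W\sigma_m$. Hence $x_{\beta'}z_{\beta'}$ is a subsequence of $W\sigma_mz_\beta$ only if $\beta'=\beta$ and $x_\beta$ is a subsequence of $W\sigma_m$. Matching the copies of $\sigma_m$, then those of $\sigma_{m-1}$, and so on, shows that the latter holds exactly when $y_\beta=1$. Thus the $2^{J'}$ assignments give pairwise inequivalent strings.

**Parts (b) and (c).** Fix an integer $s\ge1$, and put $b=\lfloor k^{1/(s+3)}\rfloor$ and $B=b^s$. Assume $m\le k$ and $b\ge2$. Constants in $O(\cdot)$ depend only on $s$. We now store a value $y_\beta\in\{1,\dots,B\}$ at each of the $J'$ leaves of smallest sum, with $J'$ chosen below. The other leaves have $y_\beta=1$.

*The strings.* Put $W_\beta=a^{y_\beta}$. For $\alpha$ of level $\ell\ge2$, write $c=\sigma_\ell$ and $\kappa=k-|\alpha|$, and define

$$\Lambda_i=c^{b^i}a\,c^{b^i}\quad(1\le i\le s),\qquad W_\alpha=W_{\alpha,\kappa}E_\kappa\cdots W_{\alpha,1}E_1\,W_{\alpha,0}E_0 .$$

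Here $E_j$ is the symbol $c$ followed, in increasing order of $i$, by those $\Lambda_i$ for which $b^{i+1}$ divides $j$. In particular $E_0$ contains every $\Lambda_i$. The strings $W_{\alpha,j}$ contain no $c$.

*The automaton.* We define rooted graphs $G_\alpha$, independent of the stored values. For a selected leaf, $G_\beta$ is a chain of $B$ rules labelled $a$, whose states other than the root form the bus of $\beta$. For any other leaf it is a single state.

For $\alpha$ of level $\ell\ge2$, start with a chain of $c$-rules from the root, called the *spine*. Identify the root of $G_{\alpha,j}$ with the spine state whose distance from the root is the number of symbols $c$ before $W_{\alpha,j}$ in $W_\alpha$. Write the suffix of $W_\alpha$ after $W_{\alpha,j}$ as

$$c\,z_0\,a\,z_1\,a\cdots a\,z_s,$$

where the $i$-th displayed $a$ is the middle symbol of the first $\Lambda_i$ in that suffix. These symbols occur in the stated order, by the divisibility condition.

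To the bus of each selected leaf in $G_{\alpha,j}$ attach $s+1$ delay lines in series. Line $i$, for $0\le i\le s$, has $g=b^i$, and its length parameter $L_i$ is the number of symbols $c$ in $z_i$. Its entry symbol is $c$ for $i=0$ and $a$ otherwise. The last new bus is the bus of that leaf in $G_\alpha$.

At the top level, choose distinct keys $z_\beta$ of a common length $O(\log J)$, all beginning with $a$. Attach a path labelled $z_\beta$ to the last state of the bus of $\beta$, and make its end accepting.

Every added rule uses a symbol not yet used at its source. So these rules define a time-warping automaton.

*Correctness.* We claim that, after $G_\alpha$ reads $W_\alpha$ from its root, the bus of each selected leaf $\beta$ shows $y_\beta$. For levels $\ell\geq2$ we also claim that none of its states is active before the final $c^B$.

This is clear for leaves. At a higher level, the root of $G_{\alpha,j}$ first becomes active exactly when $W_{\alpha,j}$ begins, and that subgraph is entered only through its root. By induction its buses show the right values at the end of $W_{\alpha,j}$. No $c$ has been read meanwhile, so their delay lines are still inactive.

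Each $z_i$ ends with $c^{b^i}$, and for $i\ge1$ it also begins with $c^{b^i}$. Apply Lemma 5 to the lines in turn. Its last assertion shows that no $a$ is read between the activation of one new bus and the end of $z_i$. The next line is therefore still inactive, as the lemma requires. This proves the claim.

Now append $\sigma_m^{B-v}z_\beta$, with $1\le v\le B$, to the top-level string. No key path is entered before $z_\beta$ begins, so only the path of $\beta$ can be completed. The final bus of $\beta$ lies on a single $\sigma_m$-chain. Hence the string is accepted exactly when $y_\beta\ge v$. The $B^{J'}$ assignments are thus pairwise inequivalent.

*The number of rules.* For $i<s$, the string $z_i$ meets at most $b^{i+2}$ consecutive separators $E_j$, and meets no $\Lambda_{i'}$ with $i'>i+1$. Hence

$$L_i\le b^{i+2}+2(i+1)b^{i+1}.$$

Line $i$ therefore has $O(b^{s+2})=O(k/b)$ rules. The last line is a single chain, with

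$$L_s\le j+1+\sum_{i=1}^s2b^i\Big(\frac j{b^{i+1}}+1\Big)=j+O(k/b).$$

Summing over levels, and including the first chain and the key, a selected leaf $\beta$ needs $|\beta|+O(mk/b)$ rules.

There are $\binom{k+m-1}{m-2}=J(m-1)/(k+1)$ spines, each of length $O(k)$. Since $m\le k$, (6) gives $J\le6K/k$. The total number of rules is therefore at most

$$J'\Big(\frac{m-1}{m}k+O(mk/b)\Big)+O(mK/k).$$

When $m/b$ is small, we can take $J'=(1-O(m/b))\frac m{m-1}\frac Kk$, which is at most $J$ by (7). Thus

$$H(K,m)\ge\big(1-O(m/b)\big)\,\frac m{m-1}\,\frac Kk\;s\log b. \tag{8}$$

For (b), the inequality $K\le mk^m$ and the hypothesis give $\log m=o(\log k)$. So $m/b\to0$, and (8) is $(\frac s{s+3}-o(1))M$. Since $s$ is arbitrary, (b) follows.

For (c), use (8) with $s=1$ if $m\le k^{1/5}$. Otherwise, (6) gives $K\ge2^{\min(m,k-2)}$, so $k\le(2+\log K)^5$. Then $\log k=O(\log\log K)$ and (a) suffices. ■

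### Lemma for Theorem 5

For a factor $v$ of a reduced string, let $\gamma(v)$ be the number of states arriving during $v$.

**Lemma 6.** *Fix $1\le\ell\le m$ and $0<\varepsilon\le1$. For every integer $h\ge1$, a factor $v$ with at most $\ell$ distinct symbols can be divided into $O(h^{\ell-1})$ pieces whose total weight $X$ satisfies*

$$hX\le(1+\varepsilon)\gamma(v)+h^\ell/\ell!+O(h^{\ell-1}).$$

*The constants depend only on $\ell$ and $\varepsilon$.*

**Proof.** We use induction on $\ell$, for all $\varepsilon$ at once, and omit empty pieces. For $\ell=1$ one block suffices.

Let $\ell\ge2$, and let $\Gamma$ be a set of $\ell$ symbols containing those of $v$. Repeatedly remove the shortest prefix containing all of $\Gamma$, called an *arch*. Within each arch, mark the shortest suffix containing all of $\Gamma$. Numbering from the right, this gives

$$v=u_\nu V_\nu\cdots u_1V_1\,u_0,$$

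where the $V_i$ are the marked suffixes. Every $u_i$ misses a symbol of $\Gamma$. The first and last symbols of $V_i$ each occur only once in it, so its interior has at most $\ell-2$ distinct symbols.

For $i<h$, divide $u_i$ by induction with parameter $h-i$. Its weight satisfies

$$(h-i)X(u_i)\le(1+\varepsilon)\gamma(u_i)+\frac{(h-i)^{\ell-1}}{(\ell-1)!}+O(h^{\ell-2}).$$

For $i\le h$, make the end symbols of $V_i$ into blocks of weight zero. If $\ell=2$, its interior is empty. Otherwise divide the interior by induction, with $1$ in place of $\varepsilon$ and with parameter $\lceil2/\varepsilon\rceil h$. In both cases,

$$hX(V_i)\le\varepsilon\gamma(V_i)+O(h^{\ell-2}).$$

For $1\le j\le h$, form a division of $v$ as follows. If $j\le\nu$, everything before $V_j$ becomes one gap with alphabet $\Gamma$, and the rest is divided as above. The barrier has at most $\gamma(V_j)$ states, since all of them arrive during $V_j$. If $j>\nu$, use the above divisions throughout.

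Each of these $h$ divisions has $O(h^{\ell-1})$ pieces. The division of $u_i$ is used $h-i$ times, and that of $V_i$ at most $h$ times. The $h$ weights therefore sum to at most

$$(1+\varepsilon)\gamma(v)+\sum_{i=1}^h\frac{i^{\ell-1}}{(\ell-1)!}+O(h^{\ell-1}).$$

The lightest division satisfies the claim. ■

### Proof of Theorem 5

The lower bound follows from Theorem 4(b) with $K=n-1$, and (2).

For the upper bound, apply Lemma 6 to a whole reduced string, with $\ell=m$ and $h=\lceil(m!\,n/(m-1))^{1/m}\rceil$. We obtain a plan with $O(n/h)$ pieces and weight at most

$$\Big(\frac m{m-1}+\varepsilon+o(1)\Big)\frac nh .$$

By Lemma 2 with $r=\lceil\log h\rceil$, every reachable set has a description of at most $(\frac m{m-1}+\varepsilon+o(1))\frac nh\log h$ bits. The reachable sets form a DFA for $L(\mathcal A)$. Since $\varepsilon$ is arbitrary and $\frac m{m-1}\frac nh\log h\sim c_mn^{1-1/m}\log n$, the theorem follows. ■

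## References

[1] N. Alon, A.K. Dewdney, and T.J. Ott, "Efficient Simulation of Finite Automata by Neural Nets," *Journal of the ACM*, vol. 38, pp. 495–514, 1991.

[2] J.L. Bentley and J.B. Saxe, "Decomposable Searching Problems I: Static-to-Dynamic Transformation," *Journal of Algorithms*, vol. 1, 1980.

[3] M. Casey, "The Dynamics of Discrete-Time Computation, with Application to Recurrent Neural Networks and Finite State Machine Extraction," *Neural Computation*, vol. 8, 1996.

[4] L. Fleischer and M. Kufleitner, "Testing Simon's Congruence," *Proc. MFCS*, 2018.

[5] P. Frasconi, M. Gori, and G. Soda, "Injecting Nondeterministic Finite State Automata into Recurrent Neural Networks," Dipartimento di Sistemi e Informatica, Firenze.

[6] S.W. Golomb, "Run-Length Encodings," *IEEE Trans. on Information Theory*, vol. 12, 1966.

[7] P.-C. Héam, "On Shuffle Ideals," *RAIRO Theoretical Informatics and Applications*, vol. 36, 2002.

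[8] J.-J. Hébrard, "An Algorithm for Distinguishing Efficiently Bit-Strings by Their Subsequences," *Theoretical Computer Science*, vol. 82, 1991.

[9] B.G. Horne and D.R. Hush, "Bounds on the Complexity of Recurrent Neural Network Implementations of Finite State Machines," *Advances in Neural Information Processing Systems 6*, pp. 359–366, 1993.

[10] P. Indyk, "Optimal Simulation of Automata by Neural Nets," *Proc. STACS*, 1995.

[11] P. Karandikar, M. Kufleitner, and Ph. Schnoebelen, "On the Index of Simon's Congruence for Piecewise Testability," *Information Processing Letters*, vol. 115, 2015.

[12] P. Karandikar, M. Niewerth, and Ph. Schnoebelen, "On the State Complexity of Closures and Interiors of Regular Languages with Subwords and Superwords," *Theoretical Computer Science*, vol. 610, 2016; arXiv:1406.0690.

[13] W. Maass and P. Orponen, "On the Effect of Analog Noise in Discrete-Time Analog Computations," *Neural Computation*, vol. 10, 1998.

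[14] T. Masopust and M. Thomazo, "On Boolean Combinations Forming Piecewise Testable Languages," *Theoretical Computer Science*, vol. 682, 2017.

[15] A. Okhotin, "On the State Complexity of Scattered Substrings and Superstrings," *Fundamenta Informaticae*, vol. 99, pp. 325–338, 2010.

[16] C.W. Omlin and C.L. Giles, "Constructing Deterministic Finite-State Automata in Recurrent Neural Networks," *Journal of the ACM*, vol. 43, 1996.

[17] N. Pippenger and M.J. Fischer, "Relations Among Complexity Measures," *Journal of the ACM*, vol. 26, 1979.

[18] W.J. Savitch, "Relationships Between Nondeterministic and Deterministic Tape Complexities," *Journal of Computer and System Sciences*, vol. 4, 1970.

[19] J. Šíma and J. Wiedermann, "Theory of Neuromata," *Journal of the ACM*, vol. 45, 1998.

[20] D.M. Topkis, "Minimizing a Submodular Function on a Lattice," *Operations Research*, vol. 26, 1978.
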